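# A SHORT CONVERGENCE PROOF FOR REGULARIZING NEWTON-KACZMARZ METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Burger and Kaltenbacher for regularizing Newton-Kaczmarz methods. The setting is theirs: range invariant derivatives, abstract regularizing operators with a Lipschitz property, suitable initial guesses near the solution, decreasing regularization parameters, and a priori stopping. A single induction bounds the error by a multiple of any slowly decaying majorant of the error of the linearized method. One choice of majorant gives convergence for exact and noisy data, and another gives the rates under source conditions. The only results used without proof are the uniform boundedness principle and the mean value inequality. The source elements need not be small.

**Key words.** Newton-Kaczmarz Methods, Ill-Posed Problems, Range Invariance, Convergence Rates.

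**AMS subject classifications.** 65J20, 65J15, 47J06.

## 1. Introduction.

The purpose of this note is to simplify the proof of the main theorem of Burger and Kaltenbacher [5, Theorem 3.1] while retaining all of its assertions. (Numbers in [5] refer to the preprint version.) The simplification has two sources:

1. The nonlinear step is estimated by one application of the mean value inequality, to a map in which the derivative is frozen at the current iterate.
2. Convergence without a source condition is treated as a rate estimate. If $\xi_n\to0$, then for every $\varepsilon>0$ there is a $B$ with $\xi_n\le\varepsilon+B2^{-n}$ for all $n$. The right-hand side decays slowly enough to be carried through the induction that proves the rates.

Consider a system

$$F_i(x)=y_i,\qquad i=0,\dots,p-1, \tag{1.1}$$

with operators $F_i:\mathcal D(F_i)\subseteq X\to Y_i$ between Hilbert spaces, a solution $x^\dagger$, and data satisfying

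$$\|y_i^\delta-y_i\|\le\delta . \tag{1.2}$$

For each equation we are given an initial guess $x_{0,i}$ and a linear regularization method $G^i_\alpha$. An index that labels an equation is always read modulo $p$. Given a starting point $x_0$ (for instance $x_{0,0}$) and positive parameters $\alpha_n\to0$, the method of [5] is

$$x_{n+1}=x_{0,n}-G^n_{\alpha_n}(F_n'(x_n))\big(F_n(x_n)-y_n^\delta-F_n'(x_n)(x_n-x_{0,n})\big). \tag{1.3}$$

For $p=1$ this iteration goes back to Bakushinskii [1]; see also [4, 8, 10]. The proof in [5] derives a quadratic recursion for the error. It then applies a lemma on such recursions from [4] twice, first to the error and then to a rescaled error. That lemma is not used here.

Several ingredients of our argument are known. The three terms in our one-step estimate correspond to those in [5]. Weighted inductions for rates and comparisons with the linearized problem are standard, see [2, 3, 6]. The following works are the closest.

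- Kaltenbacher [9, Theorem 2] gives the shortest related argument that we know. It proves convergence of a frozen Newton method with Tikhonov regularization for one equation. A linear recursion is solved explicitly, and the limit of the resulting convolution sums is taken. That theorem contains no rates and does not cover (1.3).
- Jin and Tautenhahn [6] treat one equation and spectral filters whose residual functions satisfy $r_{\alpha_n}\le Cr_{\alpha_{n+1}}$. The linear error then decays slowly and can itself serve as a comparison sequence. This fails in general for (1.3), where consecutive linear errors belong to different equations.
- Jin and Zhong [7] deduce convergence from rates by approximating the initial guess and proving a perturbation result for the iteration. The underlying principle, that convergence is a rate with respect to a suitable scale, is familiar from Mathé and Hofmann [11].

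Our contribution is to apply this principle to the scalar sequence of linear errors, inside a single induction. This removes the quadratic recursion, the convolution sums and the perturbed iteration, and it needs no slow decay of the linear errors.

Section 2 collects the conditions on the problem. Section 3 contains the conditions on the method, the theorem with its proof, and a comparison with the formulation in [5].

## 2. Nonlinearity and Source Conditions.

The conditions in this section are those of [5].

### 2.1. Nonlinearity Conditions.

Each $F_i$ is defined and Fréchet differentiable on a ball $\mathcal B_\rho(x^\dagger)$, with

$$\|F_i'(x)\|\le C_S^i\qquad\forall x\in\mathcal B_\rho(x^\dagger). \tag{2.1}$$

For all $\bar x,x\in\mathcal B_\rho(x^\dagger)$ there are operators $R_i(\bar x,x)\in\mathcal L(X,X)$ such that

$$F_i'(\bar x)=F_i'(x)R_i(\bar x,x),\qquad \|R_i(\bar x,x)-I\|\le C_R\|\bar x-x\| . \tag{2.2}$$

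### 2.2. Source Conditions.

We abbreviate

$$K_i:=F_i'(x^\dagger),\qquad d_i:=x_{0,i}-x^\dagger .$$

Convergence will be proved under the condition

$$d_i\in\mathcal N(K_i)^\perp,\qquad i=0,\dots,p-1. \tag{2.3}$$

Rates will be proved under the source condition

$$x^\dagger-x_{0,i}=f(K_i^*K_i)w_i,\qquad i=0,\dots,p-1, \tag{2.4}$$

where $f$ is a real function and $w_i\in X$.

## 3. Convergence Analysis.

### 3.1. Preliminaries and Assumptions.

Let $(0,\bar\alpha]$ be an interval containing all $\alpha_n$. For $\alpha$ in this interval and all $K\in\mathcal L(X,Y_i)$ with $\|K\|\le C_S^i$, the operators $G^i_\alpha(K)\in\mathcal L(Y_i,X)$ are assumed to satisfy

$$G^i_\alpha(K)Kv\to\mathcal P_{\mathcal N(K)^\perp}v\quad\text{as }\alpha\to0,\qquad\forall v\in X, \tag{3.1}$$

$$\|G^i_\alpha(K)\|\le\Phi(\alpha), \tag{3.2}$$

$$\|G^i_\alpha(KR)KR-G^i_\alpha(K)K\|\le\bar C_G\|R-I\|\qquad\text{whenever }\|R-I\|\le c . \tag{3.3}$$

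Here $\mathcal P$ denotes orthogonal projection, $\Phi$ is positive and decreasing, $R\in\mathcal L(X,X)$, and $0<c<1$. For the rates we also assume

$$\|(I-G^i_\alpha(K)K)f(K^*K)\|\le\psi(\alpha),\qquad \psi(\alpha_n)\le C_\psi\,\psi(\alpha_{n+1}), \tag{3.4}$$

where $\psi$ is positive and strictly increasing, with $\psi(\alpha)\to0$ as $\alpha\to0$. These are conditions (1.5), (1.6) and (3.1)–(3.3) of [5].

For noisy data the iteration is stopped at an index $N=N(\delta)$. Fix $\tau>0$. Without a source condition we require

$$N(\delta)\to\infty\ \text{ and }\ \delta\Phi(\alpha_{N(\delta)})\to0\ \text{ as }\delta\to0,\qquad \delta\Phi(\alpha_n)\le\tau\quad\forall n\le N(\delta). \tag{3.5}$$

With a source condition we set $\phi:=\tau\psi/\Phi$ and require

$$\phi(\alpha_{N(\delta)})\le\delta<\phi(\alpha_n)\qquad\forall n<N(\delta). \tag{3.6}$$

Such an index exists because $\phi(\alpha_n)\to0$.

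### 3.2. Main Result.

**Theorem 3.1.** *Assume (1.2), (2.1), (2.2), (3.1)–(3.3), and $\alpha_n\to0$. Let $\|x_0-x^\dagger\|$, $\|x_{0,i}-x^\dagger\|$ and $\tau$ be sufficiently small. In each of the following cases the iterates (1.3) are well defined, up to the stopping index if $\delta>0$.*

*(a) Let (2.3) hold. If $\delta=0$, then $x_n\to x^\dagger$ as $n\to\infty$. If $(\alpha_n)$ is nonincreasing and $N(\delta)$ satisfies (3.5), then $x_{N(\delta)}\to x^\dagger$ as $\delta\to0$.*

*(b) Let (2.4) and (3.4) hold. If $\delta=0$, then*

$$\|x_n-x^\dagger\|=O(\psi(\alpha_n)).$$

*If $\delta>0$ and $N(\delta)$ satisfies (3.6), then*

$$\|x_{N(\delta)}-x^\dagger\|\le C\max\{\psi(\beta),\,\delta\Phi(\beta)/\tau\}\qquad\forall\beta\in(0,\bar\alpha], \tag{3.7}$$

*with $C$ independent of $\delta$ and $\beta$. In particular, whenever $\phi^{-1}(\delta)$ is defined,*

$$\|x_{N(\delta)}-x^\dagger\|\le C\,\psi(\phi^{-1}(\delta)).$$

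*The smallness thresholds do not depend on $\delta$ or on the $w_i$.*

*Proof.* Put

$$e_n:=\|x_n-x^\dagger\|,\qquad P_n:=G^n_{\alpha_n}(K_n)K_n,\qquad \xi_n:=\|(I-P_n)d_n\| .$$

There are only $p$ equations, so (3.1) gives $P_nv-\mathcal P_{\mathcal N(K_n)^\perp}v\to0$ for every $v\in X$. Hence $\xi_n\to0$ under (2.3). Also, $M:=\sup_n\|P_n\|$ is finite by the uniform boundedness principle.

Given $\kappa\ge1$, choose $r\in(0,\rho)$ and $\theta$ with

$$C_Rr\le c,\qquad (M+2\bar C_G)\,C_Rr\le\frac1{2\kappa},\qquad \theta:=\frac r{2M+4}. \tag{3.8}$$

All assertions will be read off from the following comparison.

**Lemma 3.2.** *Let $N\in\mathbb N_0$. Suppose that $e_0\le\theta$, that $\|d_i\|\le\theta$ for all $i$, and that $\delta\Phi(\alpha_n)\le\theta$ for $n<N$. If the numbers $\omega_n$ satisfy $e_0\le\omega_0$ and*

$$\xi_n+\delta\Phi(\alpha_n)\le\omega_n\le\kappa\,\omega_{n+1}\qquad\forall n<N,$$

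*then $x_0,\dots,x_N$ are well defined and $e_n\le\min\{r,\,2\kappa\omega_n\}$ for all $n\le N$.*

*Proof of the lemma.* The bound holds for $n=0$. Assume it for some $n<N$, and freeze $A:=F_n'(x_n)$ and $G:=G^n_{\alpha_n}(A)$. Since $A=K_nR_n(x_n,x^\dagger)$ and $C_Re_n\le c<1$, condition (3.3) gives

$$\|GA-P_n\|\le\bar C_GC_Re_n\le\bar C_G. \tag{3.9}$$

The map $S(z):=x_{0,n}-G\big(F_n(z)-y_n^\delta-A(z-x_{0,n})\big)$ satisfies

$$S(x_n)=x_{n+1},\qquad S(x^\dagger)=x^\dagger+(I-GA)d_n+G(y_n^\delta-y_n),$$

and, by (2.2), $S'(z)=GA\,(I-R_n(z,x_n))$. Thus $\|S'\|\le(M+\bar C_G)C_Rr$ on the segment from $x^\dagger$ to $x_n$. Now

$$x_{n+1}-x^\dagger-(I-P_n)d_n=\big[S(x_n)-S(x^\dagger)\big]+(P_n-GA)d_n+G(y_n^\delta-y_n).$$

We bound the first term by the mean value inequality, the second by (3.9) and $\|d_n\|\le r$, and the third by (3.2) and (1.2). With (3.8), this yields

$$\|x_{n+1}-x^\dagger-(I-P_n)d_n\|\le\frac{e_n}{2\kappa}+\delta\Phi(\alpha_n). \tag{3.10}$$

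Since $\xi_n+\delta\Phi(\alpha_n)\le(M+2)\theta=r/2$, we conclude that

$$e_{n+1}\le\frac{e_n}{2\kappa}+\xi_n+\delta\Phi(\alpha_n)\le\min\Big\{\frac r2+\frac r2,\ \omega_n+\omega_n\Big\}\le\min\{r,\,2\kappa\omega_{n+1}\}.$$

This proves the lemma.

In both parts below we require $e_0\le\theta$ and $\|d_i\|\le\theta$. We take $N=N(\delta)$ if $\delta>0$, and $N$ arbitrary if $\delta=0$.

(a) Take $\kappa=2$ and require $\tau\le\theta$. Let $\varepsilon>0$. Only finitely many $\xi_n$ exceed $\varepsilon$, so there is a $B\ge e_0$, independent of $\delta$ and $N$, with $\xi_n\le\varepsilon+B2^{-n}$ for all $n$. For $n<N$ we have $\delta\Phi(\alpha_n)\le\delta\Phi(\alpha_N)\le\theta$, by monotonicity and (3.5), or trivially if $\delta=0$. The lemma therefore applies to $\omega_n=\varepsilon+B2^{-n}+\delta\Phi(\alpha_N)$ and gives

$$e_N\le4\big(\varepsilon+B2^{-N}+\delta\Phi(\alpha_N)\big).$$

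The right-hand side tends to $4\varepsilon$, both as $N\to\infty$ with $\delta=0$ and as $\delta\to0$ under (3.5). Since $\varepsilon$ was arbitrary, (a) follows.

(b) Take $\kappa=\max\{1,C_\psi\}$ and require $\tau\psi(\bar\alpha)\le\theta$. By (2.4) and (3.4), $\xi_n\le\|w_n\|\psi(\alpha_n)$. For $n<N$ we have $\delta\Phi(\alpha_n)\le\tau\psi(\alpha_n)\le\theta$, by (3.6), or trivially if $\delta=0$. The lemma therefore applies to $\omega_n=B\psi(\alpha_n)$, where $B:=\max_i\|w_i\|+\tau+e_0/\psi(\alpha_0)$, and gives

$$e_N\le2\kappa B\,\psi(\alpha_N).$$

This is the rate for $\delta=0$. Now let $\delta>0$. If $\alpha_N\le\beta$, then $\psi(\alpha_N)\le\psi(\beta)$. Otherwise (3.6) gives $\tau\psi(\alpha_N)\le\delta\Phi(\alpha_N)\le\delta\Phi(\beta)$. This proves (3.7) with $C=2\kappa B$. For $\beta=\phi^{-1}(\delta)$, both entries of the maximum equal $\psi(\beta)$. ∎

### 3.3. Discussion of the Hypotheses.

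The proof is complete, and nothing in this subsection is needed for it. Theorem 3.1 contains the four assertions of [5, Theorem 3.1]. It dispenses with the smallness of $\|w_i\|$, and part (a) does not use (3.4). Two points in the formulation of [5] require a comment.

*The stopping rule.* As printed, rule (3.6) of [5] imposes the strict inequality also at $n=N(\delta)$, where it contradicts the other inequality. We have read it for $n<N(\delta)$. The printed rule also carries a factor $\tau$ in front of $\phi$, which is absent when the rule is used in the proof. Keeping this factor amounts to our (3.6) with $\tau^2$ in place of $\tau$. Then (3.7), evaluated at the $\beta$ with $\tau\psi(\beta)=\delta\Phi(\beta)$, gives the same rate with constant $C/\tau$. Both readings are thus covered.

*Monotonicity.* In [5] the sequence $(\alpha_n)$ is introduced as monotonically decreasing, but the theorem does not repeat this. We have used monotonicity only for noisy data in part (a), and there it cannot simply be omitted.

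To see this, let $p=1$ and $F_0u_k=4^{-k}u_k$ for an orthonormal basis $(u_k)_{k\ge1}$, with $F_0$ linear and $x^\dagger=x_0=x_{0,0}=0$. Use Tikhonov regularization, with $\Phi(\alpha)=\alpha^{-1/2}$ and $f(\lambda)=\psi(\lambda)=\lambda$. Let $\alpha_n$ run through the blocks

$$4^{-k},\,4^{-k-1},\,\dots,\,4^{-2k},\qquad k=1,2,\dots$$

Then $\alpha_n\to0$ and $\alpha_n\le4\alpha_{n+1}$. For $\tau4^{-k-1}<\delta\le\tau4^{-k}$, let $N(\delta)$ be the first index of block $k+1$. This choice satisfies (3.5). However, for $\delta=\tau4^{-k}$ and $y_0^\delta=\delta u_k$ we obtain $x_{N(\delta)}=\frac\tau2u_k$, which does not tend to $x^\dagger$.

Finally, condition (2.3) is shown in [5] to be necessary for linear problems. Estimate (3.10) extends this to the nonlinear case. Let $\delta=0$, and assume the hypotheses of part (a) except (2.3). Lemma 3.2 applies with $\omega_n\equiv r/2$, so (3.10) holds for all $n$ and gives $\xi_n\le e_{n+1}+e_n/4$. If $x_n\to x^\dagger$, it follows that $\xi_n\to0$. Along $n\equiv i \pmod p$ the limit of $\xi_n$ is $\|\mathcal P_{\mathcal N(K_i)}d_i\|$, so (2.3) holds.

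## 4. Conclusions and Open Problems.

Under the assumptions of [5], well-definedness of the iteration, convergence for exact and noisy data, and both rates follow from the one induction in Lemma 3.2. Assumption (3.3) is a hypothesis of the theorem, here as in [5], where it is verified separately for the standard regularization methods. We have not addressed a posteriori stopping rules. Nor does our argument cover the Levenberg-Marquardt-Kaczmarz method, in which the guesses $x_{0,n}$ are replaced by the current iterates.
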